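# Maximum Principles for Dirichlet Boundary Control of Quasilinear Elliptic Equations with Interior State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of $-\nabla\cdot a(x,\nabla y)=f(x,y)$ through its Dirichlet data, with pointwise state constraints on a compact subset of the domain. If $a$ has a Hölder continuous derivative and is asymptotically linear at a power rate, we prove Pontryagin's principle for measurable controls with values in an arbitrary compact set of reals. The situation is different if the normal component of $a$ is not asymptotically linear at some boundary point, as happens at every point when the growth exponent is not 2. For continuous controls with values in an interval, changes on sets of arbitrarily small measure then move the state by a fixed amount. Under a weak stability condition, optimal controls satisfy at such points a one-sided maximum principle without adjoint state. If moreover $a$ is odd and the exponent is not 2, the state cost and the control cost can be minimized separately. These results rest on a rigidity theorem: periodic boundary layers in a half-space preserve the mean of their data if and only if the normal flux is linear.

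**Keywords.** quasilinear elliptic equations, Dirichlet boundary control, Pontryagin's principle, state constraints, boundary layers.

**AMS subject classifications.** 49K20, 49J45, 35J62, 35J67

## §1. Introduction.

The aim of this paper is to find out what becomes of Pontryagin's principle when a quasilinear elliptic equation is controlled through its Dirichlet data. The operator is of the general type treated by Casas and Yong [10], with growth exponent $\alpha>1$. The control is bounded, the cost contains no derivative of it, and the state is constrained pointwise on a compact subset of the domain.

For distributed controls, weak and strong versions of the principle were proved in [10]. Neumann controls were treated in [8]. Dirichlet controls have been studied for equations with a linear principal part, where the state can be defined by transposition; see [3,9]. This device is not available for quasilinear equations, and a spike variation of the Dirichlet data creates arbitrarily large gradients. We show that the outcome depends on the behavior of the flux $a$ at such gradients.

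1. If $a$ is asymptotically linear in the sense of (L) below, every bounded measurable control has a state, and Pontryagin's principle holds without convexity (Theorem 4.1). It holds in qualified form under the stability condition of [10].
2. In a half-space, the limit at infinity of a bounded periodic solution equals the mean of its data, for all data, if and only if the normal component of the flux is linear (Theorem 5.1).
3. Wherever the normal flux is not asymptotically linear, a continuous control can be moved in at least one direction, outside a set of small measure, almost without changing the state (Theorem 6.1). For weakly stable problems with an interval as control set, this gives a maximum principle with no adjoint state (Theorem 6.2).

For instance, let $\Omega$ be a ball, $f=0$ and $a(\zeta)=(1+|\zeta|^2)^{(\alpha-2)/2}\zeta$. Minimize the mean of $(y-1)^2$ over $\Omega$ plus the mean of $u^2$ over $\partial\Omega$, among continuous data $0\le u\le1$. The control $u\equiv1/2$ has cost $1/2$ and satisfies the usual Pontryagin conditions for every $\alpha$. It is optimal for $\alpha=2$. For every $\alpha\ne2$, the infimum is $0$.

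The mechanism behind the third result is due to Wolff [24]. For the $p$-Laplacian in a half-plane, with $p>2$, he found a periodic solution whose limit differs from its boundary mean. By superposing copies at widely separated scales he disproved Fatou's theorem. His construction was extended to $p<2$ in [17], applied to $p$-harmonic measure in [19], and carried over to the disc and to certain other flat configurations and operators in [1,2]. These works depend on special solutions of the equation. Theorem 5.1 requires no homogeneity, symmetry or variational structure, and it includes $\alpha=2$. Limits of nonlinear boundary layers are also studied in [12], and a related rigidity result on trees is in [14]. In the first result the difficulty is that the linearized operator has rough coefficients, and such operators can have singular harmonic measure [6]. We handle it by a perturbation argument in the spirit of [11].

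The two cases do not exhaust all operators; Remark 6.5 says what is left open. The problem is stated in §2. Variations are computed in §3 and used in §4 to derive Pontryagin's principle. The rigidity theorem is proved in §5 and applied in §6.

## §2. Formulation of the Problem.

We consider the state equation

$$
\begin{cases}-\nabla\cdot a(x,\nabla y)=f(x,y)&\text{in }\Omega,\\ y=u&\text{on }\Gamma.\end{cases}\tag{2.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^{1,\gamma}$ boundary $\Gamma$ and inner unit normal $\nu$. We put $d(x)=\operatorname{dist}(x,\Gamma)$. Surface measure is denoted by $dS$ or $|\cdot|$. The control set $U\subset\mathbb R$ is compact, with $m=\min U<M=\max U$.

**(A1)** The function $a:\bar\Omega\times\mathbb R^n\to\mathbb R^n$ is continuous. There are $\alpha>1$, $\sigma\in(0,1]$, $\kappa\in[0,1]$ and $\Lambda\ge\lambda>0$ such that, for $\zeta\neq\xi$,

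$$
\begin{aligned}
(a(x,\zeta)-a(x,\xi))\cdot(\zeta-\xi)&\ge\lambda(\kappa+|\zeta|+|\xi|)^{\alpha-2}|\zeta-\xi|^2,\\
|a(x,\zeta)-a(x,\xi)|&\le\Lambda(\kappa+|\zeta|+|\xi|)^{\alpha-2}|\zeta-\xi|,
\end{aligned}\tag{2.2}
$$

$$
|a(x,\zeta)-a(\hat x,\zeta)|\le\Lambda(1+|\zeta|)^{\alpha-1}|x-\hat x|^\sigma.\tag{2.3}
$$

This is the integrated form of the assumption in [10], with the upper bound imposed on the whole matrix $a_\zeta$ and with $\kappa=0$ allowed.

**(A2)** The function $f$ is measurable in $x$ and $C^1$ in $y$, with $f_y\le0$. Both $f$ and $f_y$ are bounded when $y$ is bounded.

Solutions are always continuous weak solutions in $W^{1,\alpha}_{\rm loc}$. Two standard facts will be used repeatedly.

*Comparison.* Let $y_1$ be a subsolution and $y_2$ a supersolution in a bounded open set. If $\limsup(y_1-y_2)\le0$ at its boundary, then $y_1\le y_2$. This follows by testing with $(y_1-y_2-\varepsilon)^+$.

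*Compactness.* Consider uniformly bounded solutions of equations with uniform structure constants and uniformly bounded right-hand sides. They are locally equicontinuous, also up to uniformly Lipschitz boundary portions on which the data are equicontinuous [16, Ch. 4]. If the fluxes converge locally uniformly and the right-hand sides converge a.e., each limit $y$ of the solutions $y_k$ solves the limit equation. Indeed, testing with a cutoff times $y_k-y$ gives convergence of the gradients in measure.

**Proposition 2.1.** *Under (A1)–(A2), problem (2.1) has a unique solution $y_u\in C(\bar\Omega)$ for each $u\in C(\Gamma)$, and*

$$
y_u-y_v\le\max_\Gamma\,(u-v)^+.\tag{2.4}
$$

*Proof.* Adding a nonnegative constant to a solution gives a supersolution, so comparison yields (2.4) and uniqueness. For Lipschitz data, existence follows from the theory of monotone operators and truncation of $f$, as in [10, Proposition 2.1]. By (2.4), it extends to uniform limits of such data. $\square$

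The cost and the state constraint are

$$
J(u)=J_0(u)+\int_\Gamma\ell(x,u)\,dS,\qquad J_0(u)=\int_\Omega f^0(x,y_u)\,dx,
$$

$$
g(x,y_u(x))\le\delta,\qquad\forall x\in K.\tag{2.5}
$$

**(A3)** The function $\ell$ is continuous on $\Gamma\times U$. The function $f^0$ is measurable in $x$ and $C^1$ in $y$. For bounded $y$, $|f^0|+|f^0_y|$ has a majorant in $L^1(\Omega)$.

**(A4)** The set $K\subset\Omega$ is compact and nonempty, and $g,g_y$ are continuous on $K\times\mathbb R$.

The class of controls is denoted by $\mathcal U$. In §§3–4 it consists of all measurable maps $\Gamma\to U$, whose states are constructed in Proposition 3.1. In §6, $U=[m,M]$ and $\mathcal U=C(\Gamma;U)$. The Ekeland distance is $d_E(u,v)=|\{u\ne v\}|$. Let $\mathcal U_\delta$ be the set of controls satisfying (2.5), assumed nonempty.

**Problem $(P_\delta)$.** Find $\bar u\in\mathcal U_\delta$ with $J(\bar u)=V(\delta):=\inf_{\mathcal U_\delta}J$.

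We call $(P_\delta)$ *weakly stable* if $V$ is right continuous at $\delta$. Following [10], we call it *strongly stable* if $V(\delta)-V(\delta')\le C_*(\delta'-\delta)$ for some $C_*>0$ and all $\delta'\ge\delta$ near $\delta$. Since $V$ is monotone, the first property fails for at most countably many $\delta$, and the second only on a null set.

The two cases of the introduction are described as follows. The first is the assumption

**(L)** We have $\alpha=2$, the derivative $a_\zeta$ exists, and for some $\theta\in(0,1)$ and some matrix $A^\infty(x)$,

$$
|a_\zeta(x,\zeta)-A^\infty(x)|\le C(1+|\zeta|)^{-\theta},\qquad |a_\zeta(x,\zeta)-a_\zeta(x,\xi)|\le C|\zeta-\xi|^\theta .
$$

An example is the Carreau law $a(\zeta)=(1+(1+|\zeta|^2)^{-s})\zeta$, $0<s\le1/2$. Since $a_\zeta$ is bounded, (L) remains true when $\theta$ is decreased.

For the second case, a *limit flux* at $x\in\Gamma$ is a locally uniform limit

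$$
b(\zeta)=\lim_{k\to\infty}t_k^{1-\alpha}a(x,t_k\zeta),\qquad t_k\to\infty.\tag{2.6}
$$

Such limits exist by the Arzelà–Ascoli theorem. We set

$$
\Gamma_*=\{x\in\Gamma:\ \nu(x)\cdot b\text{ is not linear for some limit flux }b\text{ at }x\}.
$$

Since $\lambda t^{\alpha-1}\le\nu\cdot b(t\nu)\le\Lambda t^{\alpha-1}$ for $t>0$, we have $\Gamma_*=\Gamma$ whenever $\alpha\ne2$.

## §3. Variation along a Given Boundary Control.

In this section (A1)–(A4) and (L) are assumed. The matrix $A^\infty$ is uniformly elliptic and Hölder continuous, because $A^\infty(x)\zeta=\lim a(x,t\zeta)/t$. Let $P$ be the Poisson operator of $-\nabla\cdot(A^\infty\nabla)$. Its kernel is nonnegative and bounded by $Cd(x)|x-x'|^{-n}$; see [5]. Thus $P$ acts on $L^\infty(\Gamma)$, and $Ph$ tends nontangentially to $h(x)$ at each Lebesgue point $x$ of $h$. By Schauder's estimate, $|\nabla Ph|\le C\|h\|_\infty/d$.

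**Proposition 3.1.** *For each measurable $u:\Gamma\to[m,M]$, the differential equation in (2.1) has exactly one solution $y_u$ such that $y_u-Pu\to0$ as $d\to0$. After decreasing $\theta$ if necessary,*

$$
|y_u-y_v|\le\|u-v\|_\infty,\qquad |y_u-y_v-P(u-v)|\le C\|u-v\|_\infty^{1-\theta}d^{\,\theta}.\tag{3.1}
$$

*If $u_k\to u$ weakly\* in $L^\infty(\Gamma;[m,M])$, then $y_{u_k}\to y_u$ boundedly and locally uniformly.*

Fix $u\in\mathcal U$, and put

$$
y=y_u,\qquad A=a_\zeta(x,\nabla y),\qquad c=-f_y(x,y),\qquad L=-\nabla\cdot(A\nabla)+c.
$$

Let $\omega^x$ be the $L$-harmonic measure, so that $\int\phi\,d\omega^x$ solves $Lz=0$ with continuous data $\phi$. Let $\omega$ be the harmonic measure of $-\nabla\cdot(A\nabla)$ at a fixed pole $x_*$. By comparison and Harnack's inequality, $\omega^x\le C\omega$ locally uniformly in $x$. We do not assume that $\omega$ is absolutely continuous.

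A bounded Borel function $h$ on $\Gamma$ is called *regular* if $\omega$-almost every point is a Lebesgue point of $h$ with respect to $dS$. The following is the counterpart of [10, Theorem 3.1].

**Theorem 3.2.** *Let $v_1,\dots,v_k\in U$ and $0\le p_1,\dots,p_k\in L^\infty(\Gamma)$. Suppose that $\sum p_i(v_i-u)$ agrees a.e. with a regular function $h$. Put*

$$
z(x)=\int_\Gamma h\,d\omega^x,\qquad z^0=\int_\Omega f^0_y(x,y)z\,dx+\sum_i\int_\Gamma p_i[\ell(x,v_i)-\ell(x,u)]\,dS.
$$

*Then for small $\rho>0$ there are $u_\rho\in\mathcal U$ with $d_E(u_\rho,u)=O(\rho)$ and*

$$
y_{u_\rho}=y+\rho z+o(\rho)\ \text{ locally uniformly in }\Omega,\qquad J(u_\rho)=J(u)+\rho z^0+o(\rho).
$$

We need De Giorgi's boundary estimate in the following form. It follows from [13, Theorem 8.26] by the iteration in [13, Theorem 8.27], since $|B_r(x)\setminus\Omega|\ge c_1r^n$ for $x\in\Gamma$.

**Lemma 3.3.** *Let $-\nabla\cdot(\hat A\nabla w)=\nabla\cdot\mathbf F+F$ in $\Omega$, where $\hat A$ is measurable with ellipticity constants $\lambda,\Lambda$. Let $G=\{d>t\}$ with $t>0$, let $x\in\Gamma$, and suppose that $w\le0$ on $\partial G\cap B_r(x)$. Then for $s\le r$,*

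$$
\sup_{G\cap B_s(x)}w^+\le C_0\Big(\frac sr\Big)^\beta\sup_{G\cap B_r(x)}w^++C_0\big(r\|\mathbf F\|_{L^\infty(G)}+r^2\|F\|_{L^\infty(G)}\big),
$$

*where $C_0$ and $\beta>0$ depend only on $\Omega,\lambda,\Lambda$.*

*Proof of Proposition 3.1.* First let $u,v$ be continuous. Put $\rho=\|u-v\|_\infty$, $\xi=\nabla P(u-v)$ and $w=y_u-y_v-P(u-v)$. Then $w$ vanishes continuously on $\Gamma$ and satisfies an equation as in Lemma 3.3, with

$$
\hat A=\int_0^1a_\zeta(x,\nabla y_v+\xi+s\nabla w)\,ds,\qquad \mathbf F=a(x,\nabla y_v+\xi)-a(x,\nabla y_v)-A^\infty\xi,
$$

and $|F|\le C\rho$. Since $\int_0^1(1+|\zeta+s\xi|)^{-\theta}ds\le C|\xi|^{-\theta}$ for all $\zeta$, (L) gives $|\mathbf F|\le C(\rho/d)^{1-\theta}$.

Choose $\tau\in(0,1)$ with $C_0\tau^\beta\le1/4$, and decrease $\theta$ so that $\tau^\theta\ge1/2$. Set

$$
r_j=\tau^{j-1}\operatorname{diam}\Omega,\qquad S_j=\sup_{d\le r_j}w^+,\qquad \Delta_j=S_j-S_{j+1}.
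$$

Apply Lemma 3.3 to $w-S_{j+2}$, with $(r,s,t)=(r_j,r_{j+1},r_{j+2})$, at every point of $\Gamma$. We obtain

$$
\Delta_{j+1}\le\tfrac14(\Delta_j+\Delta_{j+1})+C\rho^{1-\theta}r_j^\theta .
$$

As $\Delta_0=0$, induction gives $\Delta_j\le C\rho^{1-\theta}r_j^\theta$. Since $S_j\to0$, summation gives the same bound for $S_j$. Treating $-w$ likewise, we get (3.1).

Taking $v\equiv m$, we find

$$
|y_u-Pu|\le Cd^{\,\theta}+|y_m-m|.\tag{3.2}
$$

For measurable controls, approximate by continuous local averages. These preserve the range $[m,M]$ and do not increase $\|u-v\|_\infty$. Compactness gives solutions satisfying (3.1) and (3.2), and comparison gives uniqueness. Finally, if $u_k\to u$ weakly\*, then $Pu_k\to Pu$ pointwise. Every limit of $y_{u_k}$ therefore satisfies (3.2) and equals $y_u$. $\square$

*Proof of Theorem 3.2.* Put $z_\rho=(y_{u+\rho h}-y)/\rho$. By (3.1),

$$
|z_\rho|\le C,\qquad |z_\rho-Ph|\le C(d/\rho)^\theta.\tag{3.3}
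$$

Moreover $-\nabla\cdot(A_\rho\nabla z_\rho)+c_\rho z_\rho=0$, where $A_\rho=\int_0^1a_\zeta(x,\nabla y+s\rho\nabla z_\rho)\,ds$ and $c_\rho\to c$ boundedly a.e. In Steps 1–3 we prove that $z_\rho\to z$ locally uniformly. By equicontinuity, it suffices to test against functions $0\le\varphi\in C_c^\infty(\Omega)$.

*Step 1: behavior at distance comparable to $\rho$ from $\Gamma$.* Fix $R\ge1$ and put $t=R\rho$. Take $0\le j\in C_c^\infty(B_4)$ with $j=1$ on $B_3$. For $d(\xi)\le2t$, let $h_t(\xi)$ be the average of $h$ over $\Gamma$ with weight $j((\xi-\cdot)/t)$. For $x\in\Gamma$, define

$$
e_\rho(x)=t^2+\sup_{B_{5t}(x)\cap\{d>t/2\}}|z_\rho-h(x)|+\sup_{B_{5t}(x)\cap\{d<2t\}}\big(|h_t-h(x)|+t|\nabla h_t|\big),
$$

where both suprema are taken within $\Omega$. These functions are uniformly bounded.

Let $x$ be a Lebesgue point of $h$. Then the second supremum tends to zero. For fixed small $\varepsilon$, (3.3) and the nontangential convergence of $Ph$ give

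$$
|z_\rho-h(x)|\le C\varepsilon^\theta+o(1)\quad\text{on }\{d=\varepsilon\rho\}\cap B_{\rho/\varepsilon}(x).
$$

By Lemma 3.3, the first supremum has upper limit at most $C\varepsilon^\theta+C(R\varepsilon)^\beta$. Hence $e_\rho(x)\to0$. As $h$ is regular,

$$
\int_\Gamma e_\rho\,d\omega\to0.\tag{3.4}
$$

*Step 2: an identity.* Let $\psi\in H^1_0(\Omega)$ solve $L^*\psi=\varphi$, and put $\Pi=\int\varphi(x)\omega^x\,dx\le C\omega$. If $\phi\in H^1(\Omega)\cap C(\bar\Omega)$ and $z_\phi(x)=\int\phi\,d\omega^x$, testing with $\phi-z_\phi$ gives

$$
\int_\Omega(A\nabla\phi\cdot\nabla\psi+c\phi\psi)\,dx=\int_\Omega(\phi-z_\phi)\varphi\,dx=\int_\Omega\phi\varphi\,dx-\int_\Gamma\phi\,d\Pi.\tag{3.5}
$$

Let $\chi=\min\{1,(d/t-1)^+\}$. Take $\phi=\chi z_\rho+(1-\chi)h_t$, and subtract the equation of $z_\rho$ tested with $\chi\psi$. For small $\rho$ this yields

$$
\int_\Omega z_\rho\varphi\,dx-\int_\Gamma h_t\,d\Pi=I_1+I_2+I_3,\tag{3.6}
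$$

where

$$
\begin{aligned}
I_1&=\int_\Omega\chi(A-A_\rho)\nabla z_\rho\cdot\nabla\psi\,dx,\qquad I_3=\int_\Omega(c\phi-c_\rho\chi z_\rho)\psi\,dx,\\
I_2&=\int_\Omega\big[(z_\rho-h_t)A\nabla\chi\cdot\nabla\psi+(1-\chi)A\nabla h_t\cdot\nabla\psi-\psi A_\rho\nabla z_\rho\cdot\nabla\chi\big]dx .
\end{aligned}
$$

By dominated convergence, $I_3\to0$ and $\int h_t\,d\Pi\to\int h\,d\Pi=\int z\varphi\,dx$.

*Step 3: estimates of $I_1$ and $I_2$.* Let $\mathcal G$ be the Green function of $-\nabla\cdot(A\nabla)$. For small balls centered on $\Gamma$, the measure $\omega$ is doubling, and $\mathcal G(x_*,\cdot)\le Cs^{2-n}\omega(B_s(x))$ in $\Omega\cap B_s(x)$. These facts hold for all measurable uniformly elliptic matrices; see [7], and [15, §1] for the nonsymmetric case. By comparison, $0\le\psi\le C\mathcal G(x_*,\cdot)$ near $\Gamma$. With Caccioppoli's inequality, we get for $x\in\Gamma$ and $s\le s_0$

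$$
\Big(s^{-n}\int_{\Omega\cap B_{3s}(x)}\big(|\nabla\psi|^2+s^{-2}\psi^2\big)\Big)^{1/2}\le Cs^{1-n}\omega(B_{s/2}(x)).\tag{3.7}
$$

Let $\{x_i\}$ be a maximal $s$-separated subset of $\Gamma$. The balls $B_{s/2}(x_i)$ are disjoint, and the balls $B_{3s}(x_i)$ cover $\{d<2s\}$.

For $I_2$, take $s=t$. For any $x\in\Gamma\cap B_{t/2}(x_i)$, Caccioppoli's inequality bounds the $L^2$ norm of $\nabla z_\rho$ on $B_{3t}(x_i)\cap\{d>t\}$ by $Ct^{n/2-1}e_\rho(x)$. By (3.7), the ball $B_{3t}(x_i)$ contributes at most $Ce_\rho(x)\omega(B_{t/2}(x_i))$ to $I_2$. Hence $|I_2|\le C\int e_\rho\,d\omega\to0$ by (3.4).

For $I_1$, Meyers' interior estimate [21] provides $\epsilon\in(0,\theta]$ such that

$$
s^{-n}\int_{B_{3s}(x_i)\cap\{d>s\}}|\nabla z_\rho|^{2+2\epsilon}\le Cs^{-2-2\epsilon}.
$$

By (L), $|A-A_\rho|\le C|\rho\nabla z_\rho|^\epsilon$. Together with (3.7), this bounds the contribution of $\{s<d<2s\}$ by

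$$
C(\rho/s)^\epsilon\sum_i\omega(B_{s/2}(x_i))\le C(\rho/s)^\epsilon.
$$

Sum over $s=2^jt\le s_0$. The remaining interior region contributes $O(\rho^\epsilon)$, so $|I_1|\le CR^{-\epsilon}+o(1)$ with $C$ independent of $R$. Letting $\rho\to0$ and then $R\to\infty$ in (3.6), we obtain $z_\rho\to z$.

*Step 4: spike variations.* We now use diffuse spikes, as in [10]. Fix $\rho$ with $\rho\sum p_i\le1$. Subdividing finer and finer partitions of $\Gamma$, we find disjoint sets $E^j_1,\dots,E^j_k$ with $\chi_{E_i^j}\to\rho p_i$ weakly\* as $j\to\infty$. Let $u^j=v_i$ on $E^j_i$ and $u^j=u$ elsewhere. Then $u^j\to u+\rho h$ weakly\*. By Proposition 3.1, $y_{u^j}\to y+\rho z_\rho$ locally uniformly, and

$$
J(u^j)\to J_0(u+\rho h)+\int_\Gamma\Big(\ell(x,u)+\rho\sum_ip_i[\ell(x,v_i)-\ell(x,u)]\Big)dS.
$$

Take $u_\rho=u^j$, with $j$ so large that the errors in $J$, in $|E^j_i|$ and in the state on $\{d\ge\rho\}$ are at most $\rho^2$. Dominated convergence in $J_0$ completes the proof. $\square$

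## §4. Weak and Strong Pontryagin Maximum Principles.

We use the notation of §3 along an optimal control $\bar u$ with state $\bar y$.

**Theorem 4.1.** *Let (A1)–(A4) and (L) hold, and let $\bar u$ solve $(P_\delta)$ among measurable controls with values in $U$. Then there exist a number $\psi^0\le0$, a measure $\mu\le0$ on $K$, and a finite signed measure $\Pi=q\,dS+\Pi_s$ on $\Gamma$, with $\Pi_s$ singular, such that*

$$
|\psi^0|+\|\mu\|>0,\qquad\operatorname{supp}\mu\subset\{x\in K:g(x,\bar y(x))=\delta\}.\tag{4.1}
$$

*The solution $\psi\in W^{1,r}_0(\Omega)$, $r<n/(n-1)$, of $L^*\psi=\psi^0f^0_y(x,\bar y)+g_y(x,\bar y)\mu$ in the sense of [22] has inner conormal derivative $\Pi$. That is, for all Lipschitz $\phi$ on $\bar\Omega$,*

$$
\int_\Omega(A\nabla\phi\cdot\nabla\psi+c\phi\psi)\,dx=\psi^0\int_\Omega f^0_y\phi\,dx+\int_Kg_y\phi\,d\mu-\int_\Gamma\phi\,d\Pi.\tag{4.2}
$$

*For a.e. $x\in\Gamma$,*

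$$
\psi^0\ell(x,\bar u(x))+q(x)\bar u(x)=\max_{v\in U}\{\psi^0\ell(x,v)+q(x)v\}.\tag{4.3}
$$

*On each relatively open $O\subset\Gamma$, we have $\Pi_s\le0$ if $\operatorname{ess\,sup}_O\bar u<M$, and $\Pi_s\ge0$ if $\operatorname{ess\,inf}_O\bar u>m$. If $(P_\delta)$ is strongly stable, one can take $\psi^0=-1$.*

*Proof.* Write $\bar g=g(\cdot,\bar y)$. Regular functions form a linear space, so the pairs $(z^0,g_yz)$ given by Theorem 3.2 form a convex cone $\mathcal C\subset\mathbb R\times C(K)$. For $(s,\eta)\in\mathcal C$, since $\bar g\le\delta$,

$$
J(u_\rho)=J(\bar u)+\rho s+o(\rho),\qquad g(\cdot,y_{u_\rho})-\delta\le\rho(\bar g+\eta-\delta)+o(\rho)\quad\text{on }K.
$$

By optimality, $\mathcal C$ does not meet the open convex set

$$
\mathcal O=\{(s,\eta):s<0,\ \bar g+\eta<\delta\text{ on }K\}.
$$

Under strong stability, it does not meet the larger open convex set

$$
\mathcal O'=\{(s,\eta):s+C_*\max_K(\bar g+\eta-\delta)^+<0\}.
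$$

Separation gives $(\psi^0,\mu)\ne0$ such that $\psi^0s+\int\eta\,d\mu$ is nonpositive on $\mathcal C$ and nonnegative on $\mathcal O$, respectively $\mathcal O'$. Nonnegativity on $\mathcal O$ yields $\psi^0\le0$, $\mu\le0$ and $\int(\delta-\bar g)\,d\mu\ge0$. This proves (4.1). The set $\mathcal O'$ projects onto all of $C(K)$, so $\psi^0\neq0$ in the strongly stable case.

Put $\mathfrak m=\psi^0f_y^0\,dx+g_y\mu$ and $\Pi=\int\omega^x\,d\mathfrak m(x)$. Then $\Pi$ is finite and $\Pi\ll\omega$. Approximate $\mathfrak m$ weakly\* by smooth compactly supported densities. The corresponding adjoint states converge weakly in $W_0^{1,r}$ to $\psi$, by [22]. Since $\phi-z_\phi\in C_0(\Omega)$, identity (3.5) passes to the limit and gives (4.2). The inequality on $\mathcal C$ now reads

$$
\int_\Gamma h\,d\Pi+\psi^0\sum_i\int_\Gamma p_i[\ell(x,v_i)-\ell(x,\bar u)]\,dS\le0.\tag{4.4}
$$

Take $\bar u$ Borel, and choose a Borel set $N$ with $|N|=0$ that carries the singular part of $\omega$. Let $E\subset\Gamma\setminus N$ be compact and $v\in U$. The non-Lebesgue points of $h=\chi_E(v-\bar u)$ form a $dS$-null subset of $E$, so $h$ is regular. Also $\Pi=q\,dS$ on $E$. Thus (4.4) gives

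$$
\int_E\big\{q(v-\bar u)+\psi^0[\ell(x,v)-\ell(x,\bar u)]\big\}\,dS\le0.
$$

By inner regularity, the integrand is nonpositive a.e. Letting $v$ run through a countable dense subset of $U$, we get (4.3).

Finally, suppose $\operatorname{ess\,sup}_O\bar u<M$, and let $0\le h\in C_c(O)$. Then $h$ is regular. Using $v_1=M$ and $p_1=h/(M-\bar u)$ on $O$ in (4.4), we find $\int h\,d\Pi\le C\int h\,dS$. Hence $\Pi_s\le0$ on $O$. The other sign is treated with $v_1=m$. $\square$

## §5. Boundary Layers in a Half-Space.

From now on (L) is not assumed. Let $\mathcal B$ be the class of continuous maps $b:\mathbb R^n\to\mathbb R^n$ with $b(0)=0$ that satisfy (2.2) with $\kappa=0$. It contains all limit fluxes and is compact under locally uniform convergence. It is invariant under rotations and under the maps $b\mapsto t^{1-\alpha}b(t\,\cdot)$ and $b\mapsto-b(-\,\cdot)$.

Write $x=(x',x_n)$ and $H=\{x_n>0\}$. *Periodic* means 1-periodic in each direction of some orthonormal basis of $\partial H$. The mean over a period on $\{x_n=t\}$ is $\langle\cdot\rangle_t$, and $\langle\cdot\rangle=\langle\cdot\rangle_0$. For $\zeta\in\mathbb R^n$ and smooth periodic $\phi$, consider

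$$
\nabla\cdot b(\zeta+\nabla z)=0\ \text{ in }H,\qquad z=\phi\ \text{ on }\partial H,\qquad z\text{ bounded and periodic}.\tag{5.1}
$$

By Lemma 5.2, the solution tends to a constant $T_\zeta(\phi)$ as $x_n\to\infty$.

**Theorem 5.1.** *Let $b\in\mathcal B$. Then $T_0(\phi)=\langle\phi\rangle$ for all smooth periodic $\phi$ if and only if the component $b_n$ is linear.*

We begin with two observations. The mollifications $b_\varepsilon$ of $b$ satisfy $Db_\varepsilon\xi\cdot\xi\ge\lambda w_\varepsilon|\xi|^2$ and $|Db_\varepsilon|\le\Lambda w_\varepsilon$, with $w_\varepsilon(\zeta)$ comparable to $(\varepsilon+|\zeta|)^{\alpha-2}$. For such fluxes, bounded solutions satisfy local $C^{1,\beta}$ estimates independent of $\varepsilon$, in the interior and up to a flat boundary with $C^2$ data [18]. By approximation these estimates hold uniformly over $\mathcal B$.

Next, call $\Psi\in C^2$ a *barrier* if

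$$
\lambda\operatorname{tr}(D^2\Psi)^+\ge\Lambda\operatorname{tr}(D^2\Psi)^-,
$$

where $X^\pm$ are the positive and negative parts of a symmetric matrix. Then $\nabla\cdot b_\varepsilon(\zeta+\nabla\Psi)\ge0$. Hence $\Psi$ is a subsolution of the equation in (5.1) for every $\zeta$, and likewise $-\Psi$ is a supersolution. In particular, the classical proofs of the strong minimum principle and of Hopf's lemma apply.

**Lemma 5.2.** *Problem (5.1) has a unique solution $z\in C^1(\bar H)$. It is the locally uniform limit, as $L\to\infty$, of the periodic solutions $z_L$ in $\{0<x_n<L\}$ with data $\phi$ below and $0$ above. Comparison holds between bounded periodic solutions on periodic open subsets of $H$. The limit $T_\zeta(\phi)$ exists, and*

$$
\langle b_n(\zeta+\nabla z)\rangle_t=b_n(\zeta)\quad(t\ge0),\qquad|\nabla z|\le C\|\phi\|_{C^2},\tag{5.2}
$$

*with $C$ independent of $\zeta$.*

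*Proof.* The functions $z_L$ exist by monotonicity and are bounded by $\|\phi\|_\infty$. A subsequence converges to a solution.

Let $z$ be any bounded periodic solution. Apply the interior $C^{1,\beta}$ estimate to $\xi\mapsto\zeta\cdot\xi+z(x+x_n\xi)/x_n$. It shows that $\nabla z(x)\to0$ as $x_n\to\infty$. The mean flux in (5.2) is independent of $t$, and hence equals $b_n(\zeta)$. The oscillation of $z$ on horizontal planes tends to zero, so comparison with constants in slabs shows that $z$ has a limit.

For comparison on an unbounded set, test with $(z_1-z_2-\varepsilon)^+$ times a cutoff decreasing from $1$ to $0$ on $L\le x_n\le L+1$. The cutoff error tends to zero because both gradients do. This also gives uniqueness and convergence of the whole family $z_L$.

For large $C$, the functions $\pm\phi(x')-C\|\phi\|_{C^2}x_n(2-x_n)$ are barriers. Comparison in $\{0<x_n<1\}$ gives $|z-\phi|\le2C\|\phi\|_{C^2}x_n$. Comparing $z$ with its translates $z(\cdot+\xi)$, $\xi\in\bar H$, we get the gradient bound. $\square$

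The next lemma turns a periodic layer into a compactly supported perturbation of the data. This perturbation has negative integral, yet it raises the solution around it.

**Lemma 5.3.** *Suppose $T_\zeta(\phi)>\langle\phi\rangle$. Then there are an open cylinder $D\Subset B_1$, a number $c_0>0$, and $\varphi\in C_c^\infty(B_1)$ with*

$$
\varphi\ge0\ \text{ outside }D,\qquad\int_{\partial H}\varphi\,dx'<0,
$$

*having the following property. Let $Z\in C(B_1\cap\bar H)$ solve $\nabla\cdot b(\zeta+\nabla Z)=0$ in $B_1\cap H$. If $Z\ge\varphi$ on $B_1\cap\partial H$ and $Z\ge0$ outside $D$, then $Z\ge c_0$ on $\partial D\cap\bar H$.*

*Proof.* The equation is invariant under $Z\mapsto rZ(\cdot/r)$, so we may replace $B_1$ by a large ball $B_{2R}$. Subtracting a constant from $\phi$, assume $\langle\phi\rangle<0<T_\zeta(\phi)$. By Lemma 5.2, there are $0<l<L$ and $c_0>0$ with $z_L\ge c_0$ on $\{x_n=l\}$. Put

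$$
N=\|\phi\|_\infty,\qquad C_1=(n-1)\Lambda/\lambda,\qquad s=2(2N+1)C_1L,\qquad D=\{|x'|<R,\ |x_n|<l\}.
$$

On $\partial H$ choose a smooth $\varphi$ with $|\varphi|\le N+1$ such that

- $\varphi=\phi$ for $|x'|\le R-s-1$, and $\varphi\ge\phi$ for $|x'|\le R$;
- $\varphi=N+1$ for $R-s\le|x'|\le R+s$;
- $\varphi\ge0$ for $|x'|\ge R$, and $\varphi=0$ for $|x'|\ge R+s+1$.

Its integral is $\langle\phi\rangle|\{|x'|<R\}|+O(R^{n-2})$, which is negative for large $R$. Extend $\varphi$ by means of a nonnegative cutoff in $x_n$ supported in $(-l,l)$.

Let $Z$ be as in the statement. By comparison in $D\cap H$, $Z\ge-N$ everywhere. For $|x_0'|=R$, the barrier

$$
\Psi=N+1-(2N+1)s^{-2}\big[|x'-x_0'|^2+C_1x_n(2s-x_n)\big]
$$

lies below $Z$ on the boundary of $\{|x'-x'_0|<s,\ 0<x_n<s\}$. It follows that $Z\ge N$ on $\{|x'|=R,\ 0\le x_n\le L\}$. Thus $Z\ge z_L$ on the boundary of $\{|x'|<R,\ 0<x_n<L\}$, and hence inside. Since $N\ge c_0$, the assertion follows. $\square$

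For a symmetric $2\times2$ matrix $X$, let $|X|_0$ be the distance between its eigenvalues. This is a seminorm, and $|X|_0^2=2\operatorname{tr}X^2-(\operatorname{tr}X)^2$.

**Lemma 5.4.** *Let $k\in[0,1)$, and let $h\in C(\mathbb R^2)$ be nondecreasing in its second variable. Suppose that $\Delta v\ge-k|D^2v|_0$ wherever a $C^2$ function $v$ touches $h$ from above, and that $\Delta v\le k|D^2v|_0$ wherever it touches from below. Then $h$ is affine.*

*Proof.* Fix a disc $B$, a number $\varepsilon>0$, and a smooth $h_\varepsilon$ with $|h_\varepsilon-h|<\varepsilon$ on $\bar B$. For $w\in H^2\cap H^1_0(B)$, the Miranda–Talenti inequality $\|D^2w\|_2\le\|\Delta w\|_2$ (see [23]) gives

$$
\big\||D^2w|_0\big\|_2\le\|\Delta w\|_2.\tag{5.3}
$$

Let $\vartheta\in C(\bar B;[-1,1])$. By the contraction principle, the problem

$$
\Delta v=k\vartheta|D^2v|_0,\qquad v-h_\varepsilon\in H^2\cap H_0^1(B),
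$$

has a unique solution. It depends continuously on $\vartheta$ and is bounded in $H^2$ independently of $\vartheta$. Since $H^2(B)$ embeds compactly in $C(\bar B)$, Schauder's theorem gives a solution with

$$
\vartheta=\max\{-1,\min\{1,(v-h)/\varepsilon\}\}.
$$

Suppose $\max(v-h)>\varepsilon$. Near the set of maximum points, which is compact in $B$, we have $\Delta v=k|D^2v|_0$. Mollify $v$ and add a small positive multiple of $|x|^2$. By convexity of $|\cdot|_0$, the resulting function satisfies $\Delta\tilde v>k|D^2\tilde v|_0$ there. But $\tilde v-h$ still has a local maximum there, contrary to the hypothesis. The same argument bounds $h-v$, so $|v-h|\le\varepsilon$.

For a cutoff $\chi$, the inequality $|\Delta v|\le k|D^2v|_0$ and (5.3) yield

$$
(1-k)\|\Delta(\chi^2v)\|_2\le C\|\chi\nabla v\|_2+C\|v\|_2 .
$$

Integration by parts gives $\|\chi\nabla v\|_2^2\le C\|v\|_2\|\Delta(\chi^2v)\|_2+C\|v\|_2^2$. Hence $v$ is bounded in $H^2_{\rm loc}(B)$ as $\varepsilon\to0$.

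The inequality $|\Delta v|\le k|D^2v|_0$ says that $\partial_1v-i\partial_2v$ is $\frac{1+k}{1-k}$-quasiregular. This property is preserved under weak $H^1_{\rm loc}$ limits, so $\partial_1h-i\partial_2h$ is quasiregular in the whole plane. It is therefore an entire function composed with a homeomorphism of the plane [4, Ch. 5]. Its values lie in a half-plane, so it is constant. $\square$

*Proof of Theorem 5.1.* If $b_n$ is linear, (5.2) gives $b_n(e_n)\langle\partial_nz\rangle_t=0$. As $b_n(e_n)>0$, the mean $\langle z\rangle_t$ is constant. Conversely, assume that $T_0(\phi)=\langle\phi\rangle$ for all $\phi$.

*Step 1: $T_\zeta(\phi)=\langle\phi\rangle$ for all $\zeta$ and $\phi$.* Suppose not. Replacing $b$ by $-b(-\,\cdot)$ if necessary, we may assume that Lemma 5.3 applies for some $\zeta$.

We first produce the gradient $\zeta$ inside a layer of slope zero. Choose smooth periodic $\phi_0$ and $\phi_1\ge0$, $\phi_1\not\equiv0$, such that $\phi_0=\zeta'\cdot x'$ and $\phi_1=0$ near $0$. Let $\Phi_s$ solve (5.1) with slope $0$ and data $\phi_0+s\phi_1$. By uniqueness and the $C^{1,\beta}$ estimate, $\partial_n\Phi_s(0)$ is continuous in $s$.

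The function $\Phi_s/|s|$ solves the equation with flux $|s|^{1-\alpha}b(|s|\,\cdot)\in\mathcal B$. Along sequences $s\to\pm\infty$, it converges in $C^1_{\rm loc}(\bar H)$ to a solution, for some flux in $\mathcal B$, with data $\pm\phi_1$. By Hopf's lemma, the normal derivative of this limit at $0$ has the strict sign $\pm$. Thus $\partial_n\Phi_s(0)$ takes every real value, and we can fix $\Phi=\Phi_s$ with $\nabla\Phi(0)=\zeta$.

For small $r$, add the periodic extension of $r\varphi(\cdot/r)$ to the data of $\Phi$, and let $\tilde\Phi$ be the new solution. Put

$$
e=\max_{\partial(rD)\cap\bar H}(\Phi-\tilde\Phi),\qquad\eta_r=\sup_{\xi\in B_1\cap H}\big|r^{-1}(\Phi(r\xi)-\Phi(0))-\zeta\cdot\xi\big|.
$$

Then $\eta_r\to0$. By comparison, $\Phi\le\tilde\Phi+e^+$ outside the periodic copies of $rD$. Hence

$$
Z(\xi)=r^{-1}\big(\tilde\Phi(r\xi)+e^+-\Phi(0)\big)-\zeta\cdot\xi+\eta_r
$$

satisfies the hypotheses of Lemma 5.3. At a point where $e$ is attained, the lemma gives $c_0\le(e^+-e)/r+2\eta_r$. So $e<0$ for small $r$, and $\tilde\Phi\ge\Phi$ at infinity. But $\langle\tilde\Phi\rangle<\langle\Phi\rangle$, which contradicts the assumption.

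*Step 2: a mean value property of $b_n$.* Fix an affine plane $\mathcal P$ parallel to $e_n$. After a rotation about $e_n$, it is also parallel to $e_1$. For $\zeta\in\mathcal P$ and $\varepsilon>0$, let $\varepsilon Z$ solve (5.1) with data $\varepsilon\sin2\pi x_1$. By uniqueness, $Z$ depends only on $(x_1,x_n)$. By (5.2), $|\nabla Z|\le C$.

By comparison and uniform approximation, Step 1 extends to continuous data. Applied to the vertical translates of $\varepsilon Z$, it shows that $\langle Z\rangle_t$ is constant. Together with (5.2), this gives on $Q=(0,1)^2$

$$
\int_Q\nabla Z=0,\qquad\int_Qb_n(\zeta+\varepsilon\nabla Z)=b_n(\zeta).\tag{5.4}
$$

We claim that the $2\times2$ matrix $\Sigma=\int_Q\nabla Z\otimes\nabla Z$ is positive definite, uniformly in $\zeta$ and $\varepsilon$. Otherwise, some uniform limit $Z_\infty$ of such functions is constant in one direction of the $(x_1,x_n)$-plane for $0<x_n<1$. In view of its boundary values, $Z_\infty=\sin2\pi(x_1-sx_n)$ there, for some $s$. Near an interior minimum point $\hat x$, the function $\Psi=Z_\infty-\eta|x-\hat x|^2$ is a barrier if $\eta>0$ is small. By comparison, each $\Psi-Z$ attains its maximum over a small ball about $\hat x$ on the sphere. The same must hold for $\Psi-Z_\infty$, which is false. This proves the claim.

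*Step 3: conclusion.* Let a $C^2$ function on $\mathcal P$ touch $b_n$ from above at $\zeta$, with Hessian $X$. Taylor's formula and (5.4) give $\operatorname{tr}(X\Sigma)\ge-o(1)$ as $\varepsilon\to0$. The eigenvalues of $\Sigma$ lie between fixed positive constants, so $\operatorname{tr}X\ge-k|X|_0$ for a fixed $k<1$. Contact from below is treated in the same way.

By (2.2), $b_n$ is increasing in $\zeta_n$. Lemma 5.4 shows that $b_n$ is affine on $\mathcal P$. Every line lies in such a plane, so $b_n$ is affine on $\mathbb R^n$. Since $b_n(0)=0$, it is linear. $\square$

## §6. Maximum Principle without Adjoint State.

In this section $U=[m,M]$ and $\mathcal U=C(\Gamma;U)$. For $x\in\Gamma$, consider (5.1) with slope $0$ in the half-space with inner normal $\nu(x)$. Let $\Gamma^+$ be the set of $x$ for which $T_0(\phi)>\langle\phi\rangle$ for some $\phi$ and some limit flux at $x$. Define $\Gamma^-$ by the opposite inequality. These sets depend only on $a$ and $\Omega$.

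**Theorem 6.1.** *Let (A1)–(A2) hold. The sets $\Gamma^\pm$ are relatively open, and $\Gamma^+\cup\Gamma^-=\Gamma_*$. If $a$ is odd in $\zeta$, then $\Gamma^+=\Gamma^-$. Suppose that $u,v\in\mathcal U$ satisfy*

$$
\{u<v\}\subset\Gamma^+,\qquad\{u>v\}\subset\Gamma^-.\tag{6.1}
$$

*Then there are $w_k\in\mathcal U$ such that*

$$
d_E(w_k,u)\to0,\qquad y_{w_k}\to y_v\ \text{ locally uniformly in }\Omega.\tag{6.2}
$$

*In particular, if $\Gamma_*\ne\emptyset$, the map $u\mapsto y_u$ from $(\mathcal U,d_E)$ to $L^1(\Omega)$ is discontinuous at every $u$ with $m<u<M$.*

**Theorem 6.2.** *Let (A1)–(A4) hold and let $(P_\delta)$ be weakly stable. Every optimal $\bar u\in\mathcal U$ satisfies*

$$
\begin{aligned}
-\ell(x,\bar u(x))&=\max_{m\le v\le\bar u(x)}\{-\ell(x,v)\},&&\forall x\in\Gamma^+,\\
-\ell(x,\bar u(x))&=\max_{\bar u(x)\le v\le M}\{-\ell(x,v)\},&&\forall x\in\Gamma^-.
\end{aligned}\tag{6.3}
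$$

*If $\Gamma^+=\Gamma^-=\Gamma$, in particular if $a$ is odd and $\alpha\ne2$, then*

$$
V(\delta)=\inf_{\mathcal U_\delta}J_0+\int_\Gamma\min_{v\in U}\ell(x,v)\,dS.\tag{6.4}
$$

To prove these results we transfer Lemma 5.3 to $\Omega$. For each $x_0\in\Gamma^+$, fix a limit flux $b$ as in the definition of $\Gamma^+$, together with its sequence $t_k$ in (2.6). Let $D,\varphi,c_0$ be given by Lemma 5.3 with $\zeta=0$ and $H=\{\xi\cdot\nu(x_0)>0\}$.

**Lemma 6.3.** *Let $y\in C(\bar\Omega)$ and $\varepsilon,S>0$. For $r=\varepsilon/t_k$ with $k$ large, the following holds. Suppose that $\tilde y\in C(\bar\Omega)\cap W^{1,\alpha}_{\rm loc}(\Omega)$ satisfies*

1. *$|\tilde y|\le S$ and $|\nabla\cdot a(x,\nabla\tilde y)|\le S$;*
2. *$\tilde y-y-\varepsilon\varphi((\cdot-x_0)/r)$ is a nonnegative constant on $\Gamma\cap B_r(x_0)$;*
3. *$\tilde y\ge y$ in $\bar\Omega\cap B_r(x_0)$ outside $x_0+rD$.*

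*Then $\tilde y>y$ on $\bar\Omega\cap(x_0+r\partial D)$.*

*Proof.* Suppose there are counterexamples $\tilde y_k$ along a subsequence, and put

$$
Z_k(\xi)=\varepsilon^{-1}\big(\tilde y_k(x_0+r\xi)-y(x_0)\big).
$$

These functions are uniformly bounded. They solve equations whose fluxes $t_k^{1-\alpha}a(x_0+r\xi,t_k\zeta)$ tend to $b$ by (2.3), and whose right-hand sides are bounded by $Srt_k^{1-\alpha}\to0$. The rescaled boundaries tend to $\partial H$ in $C^1$. The boundary data are $\varphi+o(1)$ plus bounded nonnegative constants.

By compactness, a subsequence converges locally in $B_1$, up to the boundary, to a function $Z$ satisfying the hypotheses of Lemma 5.3. Thus $Z\ge c_0$ on $\partial D\cap\bar H$. On the other hand, the failure of the conclusion gives points of $\partial D$ at which $Z_k\le o(1)$. This is a contradiction. $\square$

*Proof of Theorem 6.1.* The identity $\Gamma^+\cup\Gamma^-=\Gamma_*$ is Theorem 5.1. The substitution $y\mapsto-y$ replaces $a(x,\zeta)$ by $-a(x,-\zeta)$ and exchanges $\Gamma^+$ and $\Gamma^-$. This proves the assertion about odd fluxes.

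Let $x_0\in\Gamma^+$. Along a subsequence, the limit (2.6) exists for all $x$ and is continuous in $x$. Identify the half-spaces for $x$ near $x_0$ by rotations depending continuously on $x$. By compactness and uniqueness, the solution of (5.1) with fixed $\phi$ then depends continuously on $x$. At $x_0$, its minimum on some horizontal plane exceeds $\langle\phi\rangle$, so this remains true nearby. By comparison, $T_0(\phi)$ is at least that minimum. Hence $\Gamma^+$ is open, and so is $\Gamma^-$.

*Step 1: an auxiliary minimization.* Assume first that $u\le v$, and put $O=\{u<v\}\subset\Gamma^+$ and $N=M-m$. Fix a compact $K'\subset\Omega$ and $\eta,\tau>0$. Define

$$
\mathcal S=\{w\in C(\Gamma):w\le v+2\eta\text{ on }\Gamma,\ y_w\ge y_v\text{ on }K'\},\qquad I(w)=\int_Oe^{\tau(w-v)}\,dS.
$$

Take a minimizing sequence $w_i$ for $I$ on $\mathcal S$ with $I(w_i)\le I(v)\le|\Gamma|$. We shall show that the open sets

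$$
E_i=\{x\in O:-N<w_i-v<\eta\}
$$

have measure tending to zero.

For $x\in O$, let $\varphi_x,D_x$ be the objects fixed before Lemma 6.3. Since $\varphi_x$ has negative integral, we can choose $\varepsilon_x>0$ so small that $\varepsilon_x\|\varphi_x\|_\infty\le\eta$ and the mean of $e^{\tau\varepsilon_x\varphi_x}-1$ over $B_1\cap\partial H$ is negative. Denote this mean by $-2\vartheta_x$, and put $O_\vartheta=\{x\in O:\vartheta_x>\vartheta\}$ for $\vartheta>0$. These choices do not depend on $i$.

*Step 2: improving $w_i$.* Fix $i$ and $\vartheta$. Choose $S$ bounding $|y_w|+\eta$ and $|f(x,y_w)|$ whenever $|w-w_i|\le\eta$. Each $x\in E_i\cap O_\vartheta$ is the center of arbitrarily small closed balls $\bar B_r(x)$ with the following properties. The ball misses $K'$ and meets $\Gamma$ only in $E_i$. Lemma 6.3 holds in it with $y=y_{w_i}$ and $\varepsilon=\varepsilon_x$. Finally,

$$
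\int_\Gamma e^{\tau(w_i-v)}\big(e^{\tau\varepsilon_x\varphi_x((\cdot-x)/r)}-1\big)\,dS\le-\vartheta e^{-\tau N}|\Gamma\cap\bar B_r(x)|.\tag{6.5}
$$

By Vitali's covering theorem [20, Theorem 2.8], finitely many disjoint such balls $\bar B_{r_j}(x_j)$ have total surface measure at least $\frac12|E_i\cap O_\vartheta|^*$, where $|\cdot|^*$ is outer measure. Put

$$
w'=w_i+\sum_j\varepsilon_{x_j}\varphi_{x_j}\Big(\frac{\cdot-x_j}{r_j}\Big),\qquad D_j=x_j+r_jD_{x_j}.
$$

Let $e\le\eta$ be the maximum of $y_{w_i}-y_{w'}$ on $\bar\Omega\cap\bigcup\partial D_j$. Outside $\bigcup D_j$ we have $w'\ge w_i$, so comparison gives $y_{w_i}\le y_{w'}+e^+$ there. Lemma 6.3, applied to $\tilde y=y_{w'}+e^+$ in each ball, yields $e<e^+$, that is, $e<0$. Therefore $y_{w'}\ge y_{w_i}\ge y_v$ on $K'$. Also $w'\le v+2\eta$, so $w'\in\mathcal S$. By (6.5),

$$
\tfrac12\vartheta e^{-\tau N}|E_i\cap O_\vartheta|^*\le I(w_i)-\inf_{\mathcal S}I\to0.
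$$

Since $E_i$ is measurable, $|E_i|\le|E_i\cap O_\vartheta|^*+|O|-|O_\vartheta|^*$. Moreover $|O_\vartheta|^*\to|O|$ as $\vartheta\to0$. It follows that $|E_i|\to0$.

*Step 3: conclusion.* Put $w=\max\{u,w_i-2\eta\}$. Then $u\le w\le v$, and (2.4) gives

$$
y_v-2\eta\le y_w\le y_v\quad\text{on }K'.
$$

We have $w=u$ outside $O$ and wherever $w_i\le v-N$. By Chebyshev's inequality,

$$
d_E(w,u)\le|E_i|+e^{-\tau\eta}|\Gamma|.
$$

Choosing $\eta$ small, then $\tau$ large, then $i$ large, we obtain (6.2) for $u\le v$, with $w_k$ between $u$ and $v$. The case $u\ge v$ follows by the substitution $y\mapsto-y$.

In general, first treat the pair $(\min\{u,v\},v)$, obtaining a control $\hat w$. Since $\{u>\hat w\}\subset\{u>v\}\subset\Gamma^-$, we can next treat the pair $(\max\{u,\hat w\},\hat w)$. The resulting control equals $u$ outside the two small exceptional sets, and its state is close to $y_v$ on $K'$.

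For the last assertion, obtain $v$ from $u$ by adding a small bump supported in $\Gamma^+$, or by subtracting one supported in $\Gamma^-$. Then $y_v\ne y_u$, and (6.2) applies. $\square$

*Proof of Theorem 6.2.* Let $v\in\mathcal U_\delta$ and $u\in\mathcal U$ satisfy (6.1). The controls in (6.2) belong to $\mathcal U_{\delta_k}$ for some $\delta_k\downarrow\delta$. Weak stability and dominated convergence give

$$
V(\delta)\le\lim_{k\to\infty}J(w_k)=J_0(v)+\int_\Gamma\ell(x,u)\,dS.\tag{6.6}
$$

Suppose that $x_0\in\Gamma^+$, $m\le v_0<\bar u(x_0)$ and $\ell(x_0,v_0)<\ell(x_0,\bar u(x_0))$. These inequalities persist on a small surface ball in $\Gamma^+$ about $x_0$. Let $u=\bar u+\chi(v_0-\bar u)$, where $0\le\chi\le1$ is continuous, supported in that ball, and close in $L^1$ to its indicator. Then $\int\ell(x,u)\,dS<\int\ell(x,\bar u)\,dS$, which contradicts (6.6) with $v=\bar u$. The set $\Gamma^-$ is treated in the same way, so (6.3) holds.

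If $\Gamma^\pm=\Gamma$, then $u$ and $v$ in (6.6) can be chosen independently. By measurable selection and Lusin's theorem, the infimum of $\int\ell(x,u)\,dS$ over $\mathcal U$ is $\int\min_U\ell\,dS$. This gives one inequality in (6.4), and the other is immediate. $\square$

**Remark 6.4.** The sets $\Gamma^\pm$ can differ. Let $a(\zeta)=\zeta+\frac12(1+|\zeta|^2)^{1/2}e_1$, so that $\alpha=2$. By (5.2),

$$
\frac{d}{dt}\langle z\rangle_t=-\tfrac12\nu_1\langle|\nabla z|\rangle_t.
$$

Hence $\Gamma^+=\{\nu_1<0\}$ and $\Gamma^-=\{\nu_1>0\}$.

In the example of §1, formula (6.4) gives the infimum $0$ for $\alpha\ne2$, and it is not attained. At $u\equiv1/2$ we have $A=I$, and (4.2)–(4.3) hold with $\psi^0=-1$, $\mu=0$ and $q=1/|\Gamma|$. For $\alpha=2$, this control is optimal by the mean value property and Jensen's inequality.

**Remark 6.5.** Theorems 6.1 and 6.2 have content for every flux with $\alpha\ne2$. Now let $\alpha=2$ and let $a$ be independent of $x$. Suppose that $a_\zeta$ is Hölder continuous and that $a_\zeta-b_\zeta=O(|\zeta|^{-\theta})$ for some map $b$ positively homogeneous of degree one. Since the normals of $\Gamma$ fill the unit sphere, exactly one of two cases occurs. Either $b$ is linear and Theorem 4.1 applies, or $\Gamma_*\ne\emptyset$ and Theorem 6.1 gives discontinuity.

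We make no assertion about fluxes for which $\Gamma_*=\emptyset$ but (L) fails. This includes slow convergence to a linear law, and fluxes that are nonlinear at infinity only in their tangential components. We also do not know whether $\Pi_s$ in Theorem 4.1 can be nonzero.

## References

[1] M. Akman, J. Lewis and A. Vogel, *On a theorem of Wolff revisited*, J. Anal. Math., 146 (2022), 487–530.

[2] M. Akman, J. Lewis and A. Vogel, *Failure of Fatou type theorems for solutions to PDE of p-Laplace type in domains with flat boundaries*, Comm. Partial Differential Equations, 47 (2022), 1457–1503.

[3] N. Arada and J.-P. Raymond, *Dirichlet boundary control of semilinear parabolic equations. Part 2: Problems with pointwise state constraints*, Appl. Math. Optim., 45 (2002), 145–167.

[4] K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton Univ. Press, 2009.

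[5] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987), 803–847.

[6] L. Caffarelli, E. Fabes and C. Kenig, *Completely singular elliptic-harmonic measures*, Indiana Univ. Math. J., 30 (1981), 917–924.

[7] L. Caffarelli, E. Fabes, S. Mortola and S. Salsa, *Boundary behavior of nonnegative solutions of elliptic operators in divergence form*, Indiana Univ. Math. J., 30 (1981), 621–640.

[8] E. Casas, *Boundary control problems for quasi-linear elliptic equations: a Pontryagin's principle*, Appl. Math. Optim., 33 (1996), 265–291.

[9] E. Casas and J.-P. Raymond, *Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations*, SIAM J. Control Optim., 45 (2006), 1586–1611.

[10] E. Casas and J. Yong, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations, 8 (1995), 1–18.

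[11] E. Fabes, D. Jerison and C. Kenig, *Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure*, Ann. of Math., 119 (1984), 121–141.

[12] W. M. Feldman and Y. P. Zhang, *Continuity properties for divergence form boundary data homogenization problems*, Anal. PDE, 12 (2019), 1963–2002.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[14] R. Kaufman, J. G. Llorente and J.-M. Wu, *Nonlinear harmonic measures on trees*, Ann. Acad. Sci. Fenn. Math., 28 (2003), 279–302.

[15] C. Kenig, H. Koch, J. Pipher and T. Toro, *A new approach to absolute continuity of elliptic measure, with applications to non-symmetric equations*, Adv. Math., 153 (2000), 231–298.

[16] O. A. Ladyzhenskaya and N. N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, 1968.

[17] J. L. Lewis, *Note on a theorem of Wolff*, in Holomorphic Functions and Moduli I, Springer, 1988, 93–100.

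[18] G. M. Lieberman, *Boundary regularity for solutions of degenerate elliptic equations*, Nonlinear Anal., 12 (1988), 1203–1219.

[19] J. G. Llorente, J. J. Manfredi and J.-M. Wu, *p-Harmonic measure is not additive on null sets*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 4 (2005), 357–373.

[20] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge Univ. Press, 1995.

[21] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), 189–206.

[22] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, 15 (1965), 189–258.

[23] G. Talenti, *Sopra una classe di equazioni ellittiche a coefficienti misurabili*, Ann. Mat. Pura Appl., 69 (1965), 285–304.

[24] T. H. Wolff, *Gap series constructions for the p-Laplacian*, J. Anal. Math., 102 (2007), 371–394.
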